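# A Parity Law for the Matrix-Vector Complexity of Real and Complex Nonconvex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an indefinite quadratic function under a fixed number $m$ of quadratic constraints, one of which is the unit ball. The data have bounded norm, and an error $\varepsilon$ is allowed in the objective and in the other constraints. The cost of a randomized algorithm is its number of matrix-vector products. We show that complex variables lower the exponent of $1/\varepsilon$ in this cost if and only if $m$ is even. Up to logarithmic factors, the optimal cost is $\varepsilon^{-m/2}$ for real problems, and for complex problems with odd $m$. For complex problems with even $m$, the exponent lies between $(m-1)/2$ and $m/2-c_m$ for a small explicit $c_m>0$. It equals $1/2$ when $m=2$.

## 1 Introduction

The subject of this paper is quadratic minimization with $m$ quadratic constraints over $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$:

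$$(QP_{\mathbb F})\qquad \min_{z\in\mathbb F^n}\{f_1(z):\ \|z\|^2\le 1,\ f_j(z)\le 0,\ j=2,\dots,m\}.\tag{1}$$

Here $f_j(z)=z^*A_jz+2\Re(b_j^*z)+c_j$, and the Hermitian matrices $M_j=\begin{pmatrix}A_j&b_j\\ b_j^*&c_j\end{pmatrix}$ satisfy $\|M_j\|\le1$. The number $m$ is fixed and includes the ball. The case $m=1$ is the trust region subproblem, and the case $m=2$ contains the two trust region problem.

Beck and Eldar [5], using the S-lemma of Fradkov and Yakubovich [12], proved that a strictly feasible complex problem with two constraints has no duality gap. A real one may have a gap. This gave a reason to study complex problems separately, although each is a real problem in twice as many variables. With three constraints a complex problem can also have a gap (see [2] for a test), so the advantage appears to end at $m=2$. We show that, in terms of cost, it returns at every even $m$ and at no odd $m$.

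We use the matrix-vector model. The $b_j$ and $c_j$ are given, and a *query* $v$ returns $A_1v,\dots,A_mv$. Algorithms may be randomized and adaptive, arithmetic is exact, and only queries are counted. On every feasible instance, the algorithm must return with probability at least $2/3$ a point of the unit ball with

$$f_1(z)\le \mathrm{val}(QP_{\mathbb F})+\varepsilon,\qquad f_j(z)\le\varepsilon\quad(j\ge2).$$

Let $\gamma_{\mathbb F}(m)$ be the infimum of all $\gamma$ such that, for some $C$, at most $C\varepsilon^{-\gamma}\log^C(n/\varepsilon)$ queries suffice for all $n$ and all $0<\varepsilon<1/2$.

**Theorem 1.1 (Parity law).**

1. *$\gamma_{\mathbb R}(m)=m/2$ for every $m$, and $\gamma_{\mathbb C}(m)=m/2$ for odd $m$.*
2. *For even $m$,*
$$\frac{m-1}2\le\gamma_{\mathbb C}(m)\le \frac m2-\frac1{20\,(4m+3)^{m/2}}.$$
3. *$\gamma_{\mathbb C}(2)=1/2$.*

*In particular, $\gamma_{\mathbb C}(m)<\gamma_{\mathbb R}(m)$ if and only if $m$ is even.*

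The main result is the upper bound in part 2. The saving is very small, and we do not determine the exact exponent for even $m\ge4$.

Parity enters through a dimension count. The expensive Lagrange multipliers lie near a convex surface of dimension $m-1$. For even $m$, the negative eigenspace of the Lagrangian at a global complex minimizer has real dimension at most $m-2$. This leaves a spare tangent direction at each multiplier. We use it to show that only a small part of the surface has to be examined accurately.

Problems with fixed $m$ can be solved in polynomial time from explicit data [4, 6]. For one constraint, algorithms using about $\varepsilon^{-1/2}$ products appear in [14, 21], and lower bounds of this order for eigenvalue problems appear in [8, 19]. Chen and Urschel [10] showed that a single Krylov subspace may need dimension $1/\varepsilon$ to approximate a numerical range.

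Several of our tools have earlier sources. The study of quadratic systems through the inertia of their linear combinations follows [1, 7]. Theorem 3.1 is a complex counterpart of Yuan's bound on negative eigenvalues [22]. Our cells are a version of the economical coverings of convex bodies in [3, 11], built with the logarithmic Laplace transform as in [9, 15]. Lemma 3.2 adapts the classical cone argument for rectifiability [17]. The lower bound combines planted vectors [19] with Wishart matrices [8].

Section 2 gives the upper bound $m/2$ over both fields. Section 3 treats the complex case with even $m$, and Section 4 proves the lower bounds. Technical proofs and known results are collected in the appendices.

**Notation:** Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $m$, and $\varepsilon$ is assumed sufficiently small. The symbol $\tilde O$ also hides powers of $\log(n/\varepsilon)$. We write $\hat z=(z;1)$, $e=(0;1)$ and $J=\mathrm{diag}(I,-1)$. Eigenvalues are listed in increasing order. We put $D=m-1$ and identify the affine hull of the unit simplex $\Delta\subset\mathbb R^m$ with $\mathbb R^D$. Lebesgue measure is $|\cdot|$. For a parallelepiped $\Pi$, the set $2\Pi$ is its dilation by 2 about its center.

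## 2 Restricting $(QP_{\mathbb F})$ to a Subspace

In this section we construct a small subspace that contains an approximate solution.

### 2.1 Reduction to a feasibility problem

By appending zero coordinates to the data, we may replace the ball by the unit sphere and assume that $n$ exceeds any given constant. After shifting and rescaling the functions, bisection on the objective value reduces (1) to $O(\log(1/\varepsilon))$ instances of the following task.

**(FP)** Find a unit vector with $\max_jf_j(z)\le C\varepsilon$, or declare correctly that no unit vector has $\max_jf_j(z)\le-C\varepsilon$.

Let $P=\Delta\times[-3,3]$. For $p=(\mu,\alpha)$ define

$$A_\mu=\sum_j\mu_jA_j,\qquad H_p=\sum_j\mu_jM_j+\alpha J,$$

$$H_p[z]=\hat z^*H_p\hat z=\sum_j\mu_jf_j(z)+\alpha(\|z\|^2-1).$$

On $P$ we have $\|p\|^2\le10$ and $\|H_p\|\le4$. Since $|f_j(z)-f_j(z/\|z\|)|\le3\,|\|z\|^2-1|$,

$$\max_jf_j(z/\|z\|)\le\max_{p\in P}H_p[z]\qquad(z\ne0).\tag{2}$$

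At $z=0$ the right-hand side is at least 2.

All subspaces $V\subseteq\mathbb F^n$ built in this section have dimension greater than $m$, and we query a basis of each. Let $\lambda_i(p)$ be the eigenvalues of $H_p$, and let $\theta_i(p)$ be those of its compression to $\hat V=V\times\mathbb F$. Let $N_p\subseteq\hat V$ be the negative eigenspace of that compression.

**Lemma 2.1.** *Let $K\subseteq P$ be compact and convex and contain a point with $\alpha=3$. Suppose that some $y\in\mathbb F^{n+1}$ satisfies $y\not\perp N_p$ for every $p\in K$ with $\theta_{m+1}(p)\ge0$. Then there is $z\in V$ with $H_p[z]<0$ for all $p\in K$.*

**Proof:** Let $B(p)$ be the negative part of the compression, extended by zero to $\hat V^\perp$. It is continuous in $p$ and has range $N_p$. On the compact set $\{p\in K:\theta_{m+1}(p)\ge0\}$ we have $B(p)y\ne0$, and this survives a small perturbation of $y$.

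If $\theta_{m+1}(p)<0$, then $\ker B(p)$ has real codimension at least $m+1$. Since $\dim P=m$, the union of these kernels is a semialgebraic set of positive codimension. After perturbing $y$, the vector $y_p=B(p)y$ is therefore nonzero throughout $K$. Hence $y_p^*H_py_p<0$.

By Kakutani's theorem, some $p\in K$ maximizes $p'\mapsto y_p^*H_{p'}y_p$ over $K$. Then $y_p^*H_{p'}y_p<0$ for all $p'\in K$. The last coordinate of $y_p$ is nonzero because $A_\mu+3I\succ0$. Dividing by it gives $\hat z$. □

We call $V$ *$\delta$-accurate at $p$* if either $\theta_{m+1}(p)<0$ or

$$\min\{\theta_i(p),0\}\le\lambda_i(p)+\delta,\qquad i=1,\dots,m+1.$$

Enlarging $V$ preserves accuracy.

**Lemma 2.2.**

*(i) If $V$ is $\delta$-accurate at $p$ and $\theta_{m+1}(p)\ge0$, then $H_p\succeq-(m+1)\delta I$ on the orthogonal complement of $N_p$ in $\mathbb F^{n+1}$.*

*(ii) Let $V$ be $\delta$-accurate on a set $K$ as in Lemma 2.1. If some unit vector has $\max_jf_j<-2(m+1)\delta$, then there is $z\in V$ with $H_p[z]<0$ on $K$.*

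**Proof:** Let $k=\dim N_p\le m$, and let $y\perp N_p$ be a unit vector. Ky Fan's inequality gives

$$\sum_{i\le k}\theta_i+y^*H_py\ \ge\sum_{i\le k+1}\lambda_i\ \ge\ \sum_{i\le k}\theta_i-(k+1)\delta,$$

which proves (i). If $z_0$ is the unit vector in (ii), then (i) shows that $y=\hat z_0$ satisfies the hypothesis of Lemma 2.1. □

### 2.2 Cells

Suppose that $V_0$ is $\delta$-accurate on $P$, where $\varepsilon\le\delta\le4$. For this subspace let $\Omega=\{p\in P:\theta_{m+1}(p)\ge0\}$. This is a known compact set containing $\Delta\times[1,3]$. Define

$$h(\mu)=\min\{\alpha+\sqrt m\,\|\mu-\mu'\|:(\mu',\alpha)\in\mathrm{conv}\,\Omega\},\qquad\mu\in\mathbb R^D.$$

The function $h$ is convex and Lipschitz, and $-3\le h\le1$ on $\Delta$. It has two further properties.

**(H1)** If $V\supseteq V_0$, $p\in P$ and $\alpha<h(\mu)$, then $\theta_{m+1}(p)<0$.

**(H2)** For each $\mu$ we know a subspace $E(\mu)$ of dimension at most $m(m+1)$ such that $A_\mu+h(\mu)I\succeq-(m+1)\delta I$ on $E(\mu)^\perp$.

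The first follows from the definition. For the second, write the minimizing $(\mu',\alpha)$ as a convex combination of $m+1$ points of $\Omega$. Apply Lemma 2.2(i) at these points to vectors of the form $(z;0)$, and use $\|A_\mu-A_{\mu'}\|\le\sqrt m\|\mu-\mu'\|$.

The next two lemmas are proved in Appendix A. We write $T_x$ for the affine function tangent to $F$ at $x$.

**Lemma 2.3 (Covering).** *There are a number $\kappa\ge10\delta$ of order $\delta\log(1/\varepsilon)$ and a smooth convex function $F$, with bounded injective gradient, such that $|F-h|\le\kappa$ on $\Delta$. Moreover, $\Delta$ is covered by parallelepipeds, called cells, with centers in $\Delta$ and diameters $O(\delta^{1/4})$, which have the following properties.*

*(i) Each cell $\Pi$ has an affine function $\ell$ with $|\ell-h|\le\kappa/2$ on $2\Pi$, and a known subspace $E$ of bounded dimension, such that*

$$A_\mu+\ell(\mu)I\succeq0\ \text{ on }E^\perp\qquad(\mu\in2\Pi).\tag{3}$$

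*(ii) If $x$ and $\mu$ lie in the same cell, then $F(\mu)-T_x(\mu)\le\kappa$.*

*(iii) Let $w=\det(\nabla^2F+\sqrt\delta I)^{1/2}$. A family of cells with union $U$ has $O(\delta^{-D/2}\int_Uw)$ members. For measurable $S$ in a fixed ball,*

$$\int_Sw\lesssim\min\left\{|S|^{1/2},\ \big(|\nabla F(S)|+\sqrt\delta\big)^{1/2}\right\}.$$

*In particular, there are $O(\delta^{-D/2})$ cells.*

**Lemma 2.4.** *Let a parallelepiped $\Pi$, an affine function $\ell$ and a known subspace $E$ of bounded dimension satisfy (3), with $\|A_\mu\|$ and $|\ell|$ bounded on $2\Pi$. For $\varepsilon/10\le\tau\le1$, we can find with $\tilde O(\tau^{-1/2})$ queries a subspace such that, for all $p\in P$ with $\mu\in\Pi$,*

$$\lambda_i(p)\le\alpha-\ell(\mu)-2\tau\quad\Longrightarrow\quad\theta_i(p)\le\lambda_i(p)+\tau.$$

*This subspace is therefore $2\tau$-accurate at such $p$ whenever $\alpha\ge\ell(\mu)$.*

Accuracy for the remaining values of $\alpha$ costs more.

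**Lemma 2.5 (Refinement).** *Let $\tau\le\kappa$ be as in Lemma 2.4, and let $\Pi$ be a cell. With $\tilde O((\kappa/\tau)^D\tau^{-1/2})$ queries we can enlarge $V_0$ to a subspace that is $5\tau$-accurate at every $p\in P$ with $\mu\in\Pi$.*

**Proof:** Let $G_\mu$ be the compression of $A_\mu+\ell(\mu)I$ to $E^\perp$. Divide $\Pi$ into $O((\kappa/\tau)^D)$ copies $\Pi'$ scaled by a factor $s\le\tau/(8\kappa)$. If $\Pi'$ has center $\mu_0$, then (3) gives

$$(1-2s)G_{\mu_0}\preceq G_\mu\preceq(1+2s)G_{\mu_0}\qquad(\mu\in2\Pi').\tag{4}$$

Use Lemma B.1(ii) to choose unit vectors $u_1,\dots,u_{m+1}\in E^\perp$ in turn. The vector $u_i$ minimizes $u^*G_{\mu_0}u$ within $\tau$, subject to orthogonality to all earlier $u_k$ and $G_{\mu_0}u_k$. Put

$$\vartheta=\max_iu_i^*G_{\mu_0}u_i,\qquad E'=E+\mathrm{span}\{u_i,\,G_{\mu_0}u_i\}.$$

Then $G_{\mu_0}\preceq\vartheta I$ on the span of the $u_i$, and $G_{\mu_0}\succeq(\vartheta-\tau)I$ on $E'^\perp$. By (4), condition (3) holds for $\Pi'$, $E'$ and $\ell'=\ell-\min\{\vartheta,3\kappa\}+2\tau$. Add $E'$ and the subspace from Lemma 2.4 to $V_0$.

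If $\vartheta\ge3\kappa$, then $\ell'\le h$, and accuracy follows from Lemma 2.4 and (H1). Otherwise, (4) on the span of the $u_i$ gives $\theta_{m+1}(p)\le\alpha-\ell'(\mu)+3\tau$. Every $i\le m+1$ not covered by the implication in Lemma 2.4 then satisfies $\theta_i\le\lambda_i+5\tau$. □

The eigenvector computations are the only randomized steps of our algorithms. There are at most polynomially many in $1/\varepsilon$, so we can make all of them succeed with probability at least $2/3$. We assume that they do, and halt any run that exceeds its query budget.

**Theorem 2.1.** *For $\varepsilon\le\delta\le4$, a subspace that is $\delta$-accurate on $P$ can be found with $\tilde O(\delta^{-m/2})$ queries. Consequently $\gamma_{\mathbb F}(m)\le m/2$.*

**Proof:** Every subspace is 4-accurate. Refining all cells with $\tau=\delta/10$ improves accuracy from $\delta$ to $\delta/2$ at cost $\tilde O(\delta^{-D/2}\delta^{-1/2})$. Summing over the successive halvings proves the first claim.

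Given an $\varepsilon$-accurate $V$, minimize $\max_{p\in P}H_p[z]$ over $z\in V$. If the minimum is negative, (2) solves (FP). Otherwise Lemma 2.2(ii) justifies the declaration in (FP). □

## 3 The Complex Case with an Even Number of Constraints

Throughout this section $\mathbb F=\mathbb C$ and $m$ is even. We derive an optimality condition and use it to leave most cells unrefined.

### 3.1 An optimality condition

For a nonempty compact convex set $K\subseteq P$, define

$$\varphi_K(z)=\max_{p\in K}\{H_p[z]-\varepsilon\|p\|^2\}.$$

The maximizer is unique. If $K$ contains a point with $\alpha=3$, then $\varphi_K$ is coercive.

**Theorem 3.1 (Index at a global minimizer).** *Let $z$ minimize $\varphi_K$ over a complex subspace $V$. Let $p$ be the corresponding maximizer, and put $v=H_p[z]$. The compression $W$ of $H_p-vee^*$ to $\hat V$ satisfies $W\hat z=0$ and has at most $m/2-1$ negative eigenvalues.*

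**Proof:** The function $\varphi_K$ is a differentiable function of $(f_1,\dots,f_m,\|z\|^2-1)$, with gradient $p$. Stationarity shows that $W\hat z$ is a multiple of $e$. Since $\hat z^*W\hat z=0$, we get $W\hat z=0$.

Put $Q_j=M_j-f_j(z)ee^*$ and $Q_0=\mathrm{diag}(I,-\|z\|^2)$. As forms on $\hat V$, we have $W=\sum_j\mu_jQ_j+\alpha Q_0$. Suppose that $W$ is negative definite on a subspace $N$ of complex dimension $m/2$. The projective space of $\mathbb C\hat z\oplus N$ is a closed manifold of real dimension $m$. On it, define a smooth map into $\mathbb R^m$ by

$$g([y])=\|y\|^{-2}\big(y^*Q_0y,\ y^*(Q_2-Q_1)y,\ \dots,\ y^*(Q_m-Q_1)y\big).$$

This map vanishes at $[\hat z]$.

Suppose first that its derivative there is singular. Then some nonzero $u\in N$ has $\Re(u^*Q_0\hat z)=0$ and equal values $\Re(u^*Q_j\hat z)$ for all $j\ge1$. Since $W\hat z=0$, all these numbers vanish. For small real $s$, rescale $\hat z+su$ to the form $\hat z_s$. Then

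$$\varphi_K(z_s)=\varphi_K(z)+s^2u^*Wu+o(s^2),$$

which contradicts minimality.

The derivative is therefore nonsingular. A map from a closed $m$-manifold to $\mathbb R^m$ has mod 2 degree zero, so $g$ has a second zero $[y]$. It satisfies $y^*Wy<0$. Since $y^*Q_0y=0$, its last coordinate is nonzero, and we may take $y=\hat z'$. Then $\|z'\|=\|z\|$, and all the differences $f_j(z')-f_j(z)$ equal $y^*Wy<0$. Hence $\varphi_K(z')<\varphi_K(z)$, again a contradiction. □

For $m=2$ the conclusion is $W\succeq0$, which corresponds to the semidefiniteness condition of [5].

**Corollary 3.1.** $\gamma_{\mathbb C}(2)\le1/2$.

**Proof:** By the case $m=1$ of Section 2, $\tilde O(\varepsilon^{-1/2})$ queries give a unit vector $z_\beta$ that minimizes $(1-\beta)f_1+\beta f_2$ within $\varepsilon$. If its value ever exceeds $\varepsilon$, make the declaration in (FP).

Otherwise, either $z_0$ or $z_1$ solves (FP), or $f_1-f_2$ has opposite signs at these two points. In the latter case, bisection finds $\beta,\beta'$ with $|\beta-\beta'|\le\varepsilon$ at which the signs are still opposite. A convex combination of the pairs $(f_1,f_2)$ at $z_\beta$ and $z_{\beta'}$ then has two equal coordinates, both at most $C\varepsilon$.

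Apply Theorem 3.1 with $K=P$ and $V=\mathrm{span}\{z_\beta,z_{\beta'}\}$. Since $W\succeq0$, both $H_p[z_\beta]$ and $H_p[z_{\beta'}]$ are at least $v$. Thus $\varphi_P(z)\le v\le C\varepsilon$, and (2) solves (FP). □

### 3.2 The algorithm

Set

$$Q=4m+3,\qquad\xi=\varepsilon^{1/5},\qquad\eta=\xi^{1/Q^{m/2}},\qquad\delta=\varepsilon\,\eta^{-1/(2D)}.$$

Since $\eta\ge\varepsilon^{1/55}$, for small $\varepsilon$ we have

$$\varepsilon/\kappa\ge\eta,\qquad\delta^{1/4}\le\eta,\qquad\kappa\eta^{-5}=o(\xi^2).\tag{5}$$

**Step 0.** Compute a $\delta$-accurate $V_0$, together with $h$, $F$ and the cells. These stay fixed. Obtain $V\supseteq V_0$ by applying Lemma 2.4 with $\tau=\varepsilon$ to every cell. Put

$$\bar K=\{p\in P:\alpha\ge h(\mu)\},\qquad K=K_0=\{p\in P:\alpha\ge h(\mu)+\kappa\}.$$

**Step 1.** Find a global minimizer $z$ of $\varphi_K$ over $V$. If $\varphi_K(z)>0$, stop and make the declaration in (FP).

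**Step 2.** If $H_p[z]<11\varepsilon$ on $\bar K$, stop and return a minimizer of $\max_jf_j$ on the unit sphere of $V$.

**Step 3.** Choose $p'=(\mu',\alpha')\in\bar K$ with $H_{p'}[z]\ge11\varepsilon$, and replace $K$ by $\mathrm{conv}(K\cup\{p'\})$. With $\tau=\varepsilon$, refine every unrefined cell containing a point $\mu$ such that $(\mu,\alpha)\in K$ for some $\alpha<h(\mu)+\kappa/2$. Return to Step 1.

In Step 1, $V$ is always $5\varepsilon$-accurate on $K$, so the declaration is correct by Lemma 2.2(ii). In Step 2, apply Lemma 2.1 on all of $P$, with $y=\hat z$, to the functions $f_j-11\varepsilon$. Its hypothesis holds on $\bar K$ by the stopping rule, and elsewhere by (H1). By (2), the returned vector solves (FP).

Call each execution of Step 3 a *round*. Let $p=(\mu,\alpha)$, $v$ and $W$ be given by Theorem 3.1 for the preceding Step 1, and put $\rho=1-\|z\|^2$. Before $K$ is enlarged,

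$$H_q[z]\le\min\{10\varepsilon,\ v+10\varepsilon\}\qquad(q\in K).$$

In particular $p'\notin K_0$, and so $p'+(0,\kappa)\in K_0$. Evaluating at this last point gives $\rho\kappa\ge\varepsilon$ and $v\ge\varepsilon-\rho\kappa$. Define an affine function $L$ by

$$H_{(\nu,\beta)}[z]=11\varepsilon+\rho\,(L(\nu)-\beta).\tag{6}$$

The preceding inequalities and (5) give

$$\begin{gathered}\eta\le\rho\le1,\qquad|v|\le\kappa,\qquad L\le h+\kappa\ \text{ on }\Delta,\\ L(\mu')\ge h(\mu'),\qquad h(\mu)\le\alpha\le L(\mu)+11\kappa.\end{gathered}\tag{7}$$

Since $\|z\|<1$, the point $p'$ is at distance $\gtrsim\varepsilon$ from the old $K$. There are therefore finitely many rounds. We mark the data of round $a$ with the subscript $a$.

### 3.3 The number of refined cells

Call $x\in\Delta$ *regular* if its distance from the boundary of $\Delta$ is at least $\eta$ and

$$\eta\|\mu-x\|^2\le F(\mu)-T_x(\mu)\le\eta^{-1}\|\mu-x\|^2\qquad(\mu\in\Delta).\tag{8}$$

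Call round $a$ *curved* if $\|\nabla L_a\|\le1+\sup\|\nabla F\|$ and

$$h(\mu)-L_a(\mu)\ge\frac\eta4\|\mu-\mu_a\|^2-\xi\qquad(\mu\in\Delta).\tag{9}$$

**Lemma 3.1.** *Every regular point $x$ in a refined cell lies within $\xi$ of $\mu_a$ for some curved round $a$.*

**Proof:** Put $R=F-T_x$. The cell contains a point $\mu$ with $(\mu,\alpha)\in K$ and $\alpha<h(\mu)+\kappa/2$. Write $(\mu,\alpha)$ as a convex combination of a point of $K_0$ and the points $p'_a$. The function $\alpha-h(\mu)$ is concave, nonnegative on $\bar K$, and at least $\kappa$ on $K_0$. Thus the $p'_a$ carry more than half of the weight.

The affine function $\alpha-T_x(\mu)+\kappa$ is at least $R(\mu)\ge0$ on $\bar K$. By Lemma 2.3(ii), it is at most $7\kappa/2$ at our point. Hence $R(\mu'_a)\le7\kappa$ for some $a$. By (8), $\|\mu'_a-x\|\lesssim r$, where $r=\sqrt{\kappa/\eta}$.

By (7), the affine function $u=L_a-T_x$ satisfies $u\le R+2\kappa$ on $\Delta$ and $u(\mu'_a)\ge-\kappa$. Move a distance $r$ from $\mu'_a$ in the direction of $\nabla u$. We remain in $\Delta$ because $r=o(\eta)$. The upper bound in (8) then gives

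$$\|\nabla u\|\lesssim r/\eta=o(1).$$

Since also $u(x)\le2\kappa$, every $\nu\in\Delta$ satisfies

$$h(\nu)-L_a(\nu)\ge\eta\|\nu-x\|^2-\|\nabla u\|\,\|\nu-x\|-3\kappa\ge\frac\eta2\|\nu-x\|^2-O(\kappa\eta^{-4}).$$

At $\nu=\mu_a$ the left-hand side is at most $11\kappa$. Hence $\|\mu_a-x\|^2\lesssim\kappa\eta^{-5}=o(\xi^2)$, and the same inequality gives (9). □

The next lemma is where parity is used.

**Lemma 3.2.** *The union of the balls of radius $\xi$ about the points $\mu_a$ of curved rounds has measure $O(\eta)$.*

**Proof:** We first divide the curved rounds into classes. Put $\sigma_k=\eta^{Q^k}$, so that $\sigma_{m/2}=\xi$. By Theorem 3.1, one of the $m/2$ intervals $[-\sigma_k,-\sigma_{k+1})$, $0\le k<m/2$, contains no eigenvalue of $W_a$. Choose such a $k$, and write $\sigma=\sigma_k$ and $\sigma'=\sigma^Q\ge\xi\ge\kappa$.

Let $E_a$ be spanned by the eigenvectors of $W_a$ with eigenvalues below $-\sigma$. Let $i$ be its complex dimension and $P_a$ the orthogonal projector onto it. Consider the real-linear map

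$$\omega\in\mathbb R^{m-1}\ \longmapsto\ P_aH_{(\omega,\langle\nabla L_a,\omega\rangle)}\hat z_a\in E_a,\tag{10}$$

where $\omega$ ranges over the directions of $\Delta$. It has bounded norm, and its target has real dimension $2i\le m-2$. Its kernel therefore contains a unit vector $\omega_a$.

Round $\omega_a$ to a point $\omega$ of a fixed $\sigma^2$-net of the unit sphere, of size $O(\sigma^{4-2m})$. The class of round $a$ is the triple $(k,i,\omega)$.

We claim that the union of the balls of one class contains no two points whose difference is parallel to $\omega$ and has length $t\in[\sigma^{2m},\sigma^3]$. Suppose otherwise. Since $t>2\xi$, the points belong to different rounds, say $a<b$. Then $\|\mu_b-\mu_a\|\ge t/2$ and, using (7),

$$\|p_b-p_a\|\lesssim t,\qquad\mathrm{dist}(\mu_b-\mu_a,\mathbb R\omega_a)\lesssim\sigma^2t.$$

Put $B=\alpha_b-L_a(\mu_b)$. By (7) and (9),

$$\alpha_b-\alpha_a=\langle\nabla L_a,\mu_b-\mu_a\rangle+B+O(\kappa),\qquad\sigma t^2\lesssim B\lesssim t.\tag{11}$$

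The matrix $X=W_b+\sigma'I$ has exactly $i$ negative eigenvalues. As a form on $\hat V_a\subseteq\hat V_b$,

$$X=W_a+H_{p_b-p_a}+O(\sigma').$$

Thus $X\preceq-(\sigma/2)I$ on $E_a$. Since $\dim E_a=i$, the form $X$ is positive semidefinite on the $X$-orthogonal complement of $E_a$. Decomposing $\hat z_a$ accordingly gives

$$\hat z_a^*X\hat z_a\ge-\frac2\sigma\|P_aX\hat z_a\|^2.$$

By (6), the left-hand side equals $-\rho_aB+O(\sigma')$. Since $W_a\hat z_a=0$, relations (10) and (11) give $\|P_aX\hat z_a\|\lesssim\sigma^2t+B+\sigma'$. As $\rho_a\ge\sigma$, we obtain

$$\sigma B\lesssim\sigma'+\sigma^3t^2+B^2/\sigma.$$

Now $\sigma'=\sigma^{4m+3}\le\sigma^3t^2\lesssim\sigma^2B$ and $B\lesssim\sigma^3$. Hence $\sigma B\lesssim\sigma^2B$, which is impossible for small $\varepsilon$. This proves the claim.

On a line parallel to $\omega$, each interval of length $\sigma^3$ therefore meets the balls of the class in a set of diameter at most $\sigma^{2m}$. By Fubini's theorem their union has measure $O(\sigma^{2m-3})$. Summing over the net gives $O(\sigma)$, which is $O(\eta)$. There are boundedly many pairs $(k,i)$. □

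**Theorem 3.2.** *For $\mathbb F=\mathbb C$ and even $m$, problem (FP) can be solved with $\tilde O(\eta^{1/4}\varepsilon^{-m/2})$ queries.*

**Proof:** Let $U$ be the union of the refined cells. The following parts of $U$ have measure $O(\eta)$:

- the regular points, by Lemmas 3.1 and 3.2;
- the points outside $\Delta$ or within $\eta$ of its boundary, because cells have diameter $O(\eta)$;
- the points where the upper bound in (8) fails, by Lemma A.1.

At the remaining points the lower bound in (8) fails. By Lemma A.1, their image under $\nabla F$ has measure $O(\eta)$. Lemma 2.3(iii) now shows that $O(\eta^{1/2}\delta^{-D/2})$ cells are refined.

Each refinement costs $\tilde O((\delta/\varepsilon)^D\varepsilon^{-1/2})=\tilde O(\eta^{-1/2}\varepsilon^{-1/2})$ queries. The refinements and Step 0 therefore each cost

$$\tilde O(\delta^{-D/2}\varepsilon^{-1/2})=\tilde O(\eta^{1/4}\varepsilon^{-m/2}).\qquad\square$$

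Since $\eta^{1/4}=\varepsilon^{1/(20Q^{m/2})}$, all upper bounds in Theorem 1.1 are now proved.

## 4 Lower Bounds

**Theorem 4.1.** *Let $\mathbb F=\mathbb R$, or let $\mathbb F=\mathbb C$ with $m$ odd. For small $\varepsilon$, every algorithm needs $\Omega(\varepsilon^{-m/2})$ queries in some dimension bounded by a power of $1/\varepsilon$. This holds even if the constraints are strictly convex and given explicitly.*

For complex problems with even $m$, apply the theorem with $m-1$ and add a trivial constraint. Thus Theorem 4.1 completes the proof of Theorem 1.1. Notation introduced in this section is local to it.

### 4.1 A hard testing problem

Let $d$ be a large integer, $\mathcal A=\{\frac1{2d},\frac2{2d},\dots,\frac12\}^D$ and $N=d^D$. Let $k$ be a power of two of order $d^{C'}$, with $C'$ a large constant, and put $n=kd$.

For $a\in\mathcal A$, let $S_a$ be a diagonal $n\times n$ matrix supported on the first $4k$ coordinates. We take their diagonals there to be distinct nonconstant rows of the Sylvester–Hadamard matrix. Thus $\mathrm{Tr}\,S_a=0$ and $\mathrm{Tr}(S_aS_b)=4k\,\mathbf 1_{a=b}$. Put $\Sigma_a=I+S_a$, and let $J_a$ be the set of $2k$ coordinates on which $\Sigma_a$ vanishes.

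Consider two laws for a real $(n-k)\times n$ matrix $X$.

- *Null:* the entries are independent standard Gaussians.
- *Planted:* $a$ is uniform, $x\sim\mathcal N(0,\Sigma_a)$, and the rows are independent with law $\mathcal N(0,(I+\frac qnxx^T)^{-1})$, where $q=d^3$.

**Lemma 4.1.** *For any algorithm making $T\le Nd/1600$ products with $X^TX$, the two laws of its observations are within $0.05$ in total variation.*

**Proof:** We may assume that the algorithm is deterministic and that its queries $v_1,\dots,v_T$, the columns of a matrix $V$, are orthonormal. We reveal the vectors $r_t=\chi_tv_t+g_t$ of Lemma B.4. Call a quantity *moderate* if its norm is at most $d^C$, and write $\approx$ for equality up to $d^Cn^{-1/2}$. The constants $C$ do not depend on $C'$, which is chosen last.

Put $Y=n^{-1/2}(g_1,\dots,g_T)$. Under the null law, each $g_t$ is a fresh standard Gaussian vector with $t$ components removed. Apply Chebyshev's inequality to the polynomially many entries below. With probability at least $0.99$, for all $a,b$,

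$$Y^TY\approx I,\qquad Y^TS_aY\approx0,\qquad Y^TS_aS_bY\approx\tfrac4d\mathbf 1_{a=b}I,$$

and the entries of $V^T\Sigma_aY$ on and above the diagonal are $\approx0$. The last assertion holds because $v_t$ is chosen before $g_s$ for $s\ge t$. Fix such observations.

The matrix $M=V^TY$ is strictly lower triangular. Put $B_a=V^TS_aY$ and $\lambda=\sqrt{1-1/d}\;q/(1+q)$. The columns of $Y$ and of all the $\frac{\sqrt d}2S_aY$ are together nearly orthonormal, so

$$\lambda^2\Big(MM^T+\frac d4\sum_aB_aB_a^T\Big)\preceq I.$$

Let $R=(I+\lambda M)^{-1}$. Then $\|R\|\le T$ and $\mathrm{Tr}\,R=T$. Therefore

$$\frac d4\sum_a\|\lambda RB_a\|_F^2\le\mathrm{Tr}\,R(I-\lambda^2MM^T)R^T=\mathrm{Tr}(R+R^T-I)=T.$$

So at least $99\%$ of the labels $a$ have $\|\lambda RB_a\|\le1/2$. Fix one, and put

$$\Phi=I+\lambda V^T\Sigma_aY=R^{-1}(I+\lambda RB_a).$$

Then $\|\Phi^{-1}\|\le2T$. Since $\Phi$ is $\approx$ a triangular matrix with unit diagonal, $\det\Phi\approx1$.

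Given $x$, the likelihood ratio of $X$ is $(1+q\|x\|^2/n)^{(n-k)/2}\exp(-q\|Xx\|^2/2n)$. By Lemma B.4, the likelihood ratio of the observations is

$$\mathcal L(x)=\frac{(1+q\|x\|^2/n)^{(n-k)/2}}{\big(1+q(\|x\|^2-\|V^Tx\|^2)/n\big)^{(n-k-T)/2}}\exp\Big(-\frac q{2n}\sum_t\langle r_t,x\rangle^2\Big).$$

We average this over $x\sim\mathcal N(0,\Sigma_a)$. Write $x=x_0+\Sigma_aY(Y^T\Sigma_aY)^{-1}u$, where $u=Y^Tx$ is independent of $x_0$. With probability at least $0.99$, $\|x_0\|^2/n\approx1$ and $V^Tx_0$ is moderate. For such $x_0$ and moderate $u$, expanding the logarithms and completing the square gives

$$\log\mathcal L(x)\approx\frac T2\log(1+q)+\frac12\|u\|^2-\frac{1+q}2\|\Phi u+\lambda V^Tx_0\|^2.$$

The log-density of $u$ is $\approx-\frac T2\log(2\pi)-\frac12\|u\|^2$. Substitute $u'=\sqrt{1+q}\,(\Phi u+\lambda V^Tx_0)$ and integrate over $\|u'\|^2\le100T$, where $u$ is moderate. Since $\det\Phi\approx1$, we get $\mathbb E_x\mathcal L(x)\ge0.97$.

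After averaging over $a$, the likelihood ratio is at least $0.96$ on an event of probability at least $0.99$ under the null law. This proves the lemma. □

### 4.2 Encoding the labels by quadratic forms

On functions of one grid coordinate use the Euclidean norm

$$\|c\|^2=\sum_{i\ge0}\Big|\sum_sc_ss^i\Big|^2+\sum_s|c_s|^2.$$

Multiplication by $s$ and the functional $\sum_sc_s$ both have norm at most 1. Since $s\le1/2$, the Cauchy–Schwarz inequality shows that multiplication by any function $\phi$ has norm at most $2\|\phi\|_{\ell^2}$.

Take the tensor product of $D$ such spaces with $\mathbb F^n$. Let $\mathcal W$ be its subspace of families $w=(w_a)_{a\in\mathcal A}$ in which $w_a$ vanishes on $J_a$. Multiplication by $a_j$ defines a contraction $Z_j$ of $\mathcal W$. Let $\Lambda$ be diagonal, equal to $d^{-1/2}$ on the first $4k$ coordinates and to 1 elsewhere. Put

$$\Xi(w)=\frac1n\Big\|X\Lambda\sum_aw_a\Big\|^2.$$

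**Lemma 4.2.** *Each of the following holds with probability at least $0.98$.*

*(i) Under the planted law, some unit $w\in\mathcal W$ has $Z_jw=a_jw$ for all $j$ and $\Xi(w)\lesssim d^{-3}$.*

*(ii) Under the null law, for all $w\in\mathcal W$ and $y\in\mathbb R^D$,*

$$\sum_j\|(Z_j-y_j)w\|^2+\Xi(w)\gtrsim d^{-2}\|w\|^2.$$

**Proof:** For (i), take $w$ supported at $a$, with $w_a$ proportional to $\Lambda^{-1}x$. Use $\mathbb E\|Xx\|^2\le n^2/q$, Markov's inequality and the concentration of $\|x\|^2$ around $n$.

For (ii), all the forms are real, so we may assume that $w$ is a real unit vector. We first show that, with probability tending to one,

$$\|X\Lambda t\|\ge\frac{\sqrt n}{20d}\|t\|\quad\text{whenever }\|t_{J_a}\|\le\frac{\|t\|}{20}\text{ for some }a.\tag{12}$$

Fix $a$ and let $\|t\|=1$. Let $t_1,t_2,t_3$ be the norms of $t$ on the coordinates where $S_a$ equals $0,1,-1$ respectively. Apply Lemma B.3 to the set of vectors $\Lambda t$. By concentration of Gaussian norms, except with probability $e^{-\Omega(d^2)}$, the comparison function is everywhere at least

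$$\sqrt n\Big[\sqrt{1-\tfrac1d}\,\sqrt{t_1^2+t_2^2/d}-\sqrt{1-\tfrac4d}\,t_1-\tfrac{\sqrt2}d(t_2+t_3)\Big]-O(d).$$

The Cauchy–Schwarz inequality gives

$$\sqrt{1-4/d}\,t_1+\sqrt{2.5}\,t_2/d\le\sqrt{1-1.5/d}\,\sqrt{t_1^2+t_2^2/d}.$$

So the bracket is at least $(0.16(t_1+t_2)-\sqrt2\,t_3)/d\ge0.08/d$. A union bound over $a$ proves (12).

Now let $a$ be a grid point nearest to $y$, and let $w^{(a)}$ be the part of $w$ supported at $a$. Let $\chi_j$ be the indicator of $a_j$ in coordinate $j$. Let $\phi_j(s)=1/(s-y_j)$ for $s\ne a_j$, and $\phi_j(a_j)=0$. Then $\|\phi_j\|_{\ell^2}\lesssim d$ and

$$w-w^{(a)}=\sum_j\chi_1\cdots\chi_{j-1}\phi_j\,(Z_j-y_j)w.$$

If $\sum_j\|(Z_j-y_j)w\|^2\ge c\,d^{-2}$ for a small constant $c$, we are done. Otherwise $\|w-w^{(a)}\|\lesssim\sqrt c$. Then $\|w_a\|\gtrsim1$, and $t=\sum_bw_b$ is within $O(\sqrt c)$ of $w_a$. For small $c$, (12) applies and gives $\Xi(w)\gtrsim d^{-2}$. □

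**Proof of Theorem 4.1:** The variables are $w\in\mathcal W$ and $y\in\mathbb R^D$. With $c_0=1/(2m)$, define

$$G=\sum_j\|Z_jw\|^2-\|y\|^2,\qquad g_0=\|w\|^2-1-c_0G,\qquad g_j=y_j-\Re\langle Z_jw,w\rangle.$$

In the complex case $D$ is even, and we let $y$ list the real and imaginary parts of a vector in $\mathbb C^{D/2}$. The functions are then of the Hermitian form required in (1). This is the only use of the oddness of $m$.

The $m$ constraints are $h_0=g_0\le0$ and $h_j=g_j+4g_0\le0$ for $j=1,\dots,D$. They are strictly convex and do not involve $X$. The first becomes the unit ball after a known change of variables with bounded condition number. The objective is

$$f=G+\Xi-\beta\sum_{j=0}^Dh_j,$$

where $\beta$ is a large constant. Under both laws $\|X\|\le3\sqrt n$ with probability tending to one, so a constant rescaling normalizes the data. Each query costs at most two real products with $X^TX$.

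Under the planted law, take $w$ from Lemma 4.2(i) and $y=a$. Then $G$ and all the $g_j$ vanish, so the optimal value is at most $O(d^{-3})$.

Under the null law, use the identity

$$\sum_j\|(Z_j-y_j)w\|^2=(1+c_0\|y\|^2)G+2\sum_jy_jg_j+\|y\|^2g_0.$$

Put $s=\sum_{j=0}^D|h_j|$. On the ball, $c_0\|y\|^2\le1$, and therefore $G\ge\frac12\sum_j\|(Z_j-y_j)w\|^2-O(s)$. For large $\beta$, Lemma 4.2(ii) shows that every $\varepsilon$-feasible point has

$$f\ge c\,d^{-2}\|w\|^2+s-O(\varepsilon).$$

Also $\|w\|^2+s\gtrsim1$, since $|y_j|\le|g_j|+\|w\|^2$ and $1\le|g_0|+\|w\|^2+c_0\|y\|^2$. Hence $f\ge c'd^{-2}-O(\varepsilon)$.

Let $d$ be a small constant multiple of $\varepsilon^{-1/2}$. One further query evaluates $f$ at the algorithm's output. This identifies the law with error probability at most $0.37$ in each case. Lemma 4.1 therefore forces $\Omega(Nd)=\Omega(\varepsilon^{-m/2})$ queries. □

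## A Technical Results

### A.1 Proof of Lemma 2.3

If $D=0$, the only cell is the point $\Delta$, and (H2) suffices. Otherwise let $\psi$ be the convex conjugate of $h+\delta\|\cdot\|$, which has bounded domain. Define

$$F(\mu)=\delta\log\int\exp\big((\langle y,\mu\rangle-\psi(y))/\delta\big)\,dy.$$

The exponent is at most $h(\mu)/\delta+\|\mu\|$. It is at least $h(\mu)/\delta-\|\mu\|$ when $y$ is within $\delta$ of a subgradient of $h$ at $\mu$. Hence $|F-h|\lesssim\delta\log(1/\varepsilon)$ on any fixed ball.

The vector $\nabla F$ and the matrix $\delta\nabla^2F$ are the mean and covariance of a density on the domain of $\psi$. Thus $\nabla F$ is bounded and injective.

Put $\|u\|_\mu^2=u^T(\nabla^2F(\mu)+\sqrt\delta I)u/\delta$. By Lemma B.2, there is $c>0$ such that these squared norms at $\mu$ and $\mu'$ agree within a factor 2 when $\|\mu'-\mu\|_\mu\le c$.

Let $r=c/(6\sqrt D)$. Choose a maximal family of disjoint ellipsoids $\{\mu':\|\mu'-\mu\|_\mu\le r\}$ with centers $\mu\in\Delta$. Their dilations by 3 cover $\Delta$. The cells are cubes, in the respective norms, circumscribed about these dilations. They have diameter $O(\delta^{1/4})$.

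On a doubled cell, $F$ differs from its tangent at any point of that doubled cell by $O(\delta)$. Let $\kappa$ be a large multiple of $\delta\log(1/\varepsilon)$. This gives (ii). For (i), let $\ell$ be the tangent at the center plus $\kappa/3$. Let $E$ be the sum of the spaces $E(\mu)$ from (H2) over the vertices of $2\Pi$.

Each of the disjoint ellipsoids contributes $\gtrsim\delta^{D/2}$ to $\int w$, which gives the count in (iii). On a fixed ball, $\int\det(\nabla^2F+I)\lesssim1$, because this integral is the volume of the image under $\mu\mapsto\nabla F(\mu)+\mu$. Similarly $\int_S\det\nabla^2F=|\nabla F(S)|$. Finally,

$$w^2\le\det\nabla^2F+O(\sqrt\delta)\det(\nabla^2F+I).$$

The Cauchy–Schwarz inequality now gives both bounds in (iii). □

### A.2 Proof of Lemma 2.4

Let $G_\mu$ be the compression of $A_\mu+\ell(\mu)I$ to $E^\perp$. Let $\mathcal R$ be the projection onto $E^\perp$ of $\sum_j(A_jE+\mathbb Fb_j)$. It has bounded dimension.

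Use coordinates in which $\Pi=[-1,1]^D$. By (3), $\pm(G_\mu-G_0)\preceq G_0/2$ on $\Pi$. For $s\ge\tau$, the Neumann series therefore approximates $(G_\mu+sI)^{-1}$ within $2^{-k}/\tau$ by a matrix polynomial in $\mu$ of degree $k$.

Interpolate at the $(k+1)^D$ tensor Chebyshev nodes $\nu$, whose Lebesgue constant is at most $(k+1)^D$, with $k=O(\log(2/\tau))$. Let $V'$ be the sum of the Krylov spaces of the matrices $G_\nu$, of length $\tilde O(\tau^{-1/2})$, started from a basis of $\mathcal R$. These spaces do not depend on $s$. By Lemma B.1(i), for any prescribed constant $c>0$ we obtain

$$\mathrm{dist}\big((G_\mu+sI)^{-1}r,\,V'\big)\le c\tau\|r\|\qquad(r\in\mathcal R,\ \mu\in\Pi,\ \tau\le s\le C).\tag{13}$$

Take $V\supseteq E+V'$. Suppose that $\lambda_i(p)\le\alpha-\ell(\mu)-2\tau$, and put $X=H_p-(\lambda_i(p)+\tau)I$. Then $X\preceq-\tau I$ on an $i$-dimensional space $U$. The compression of $X$ to $E^\perp\times\{0\}$ is $G_\mu+sI$ with $\tau\le s\le C$.

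For $y\in U$, keep the component of $y$ in $E\times\mathbb F$ and minimize the form $X$ over the remaining component. The minimizing component is $(G_\mu+sI)^{-1}r$, where $r\in\mathcal R$ depends linearly on $y$ and $\|r\|\lesssim\|y\|$. By (13), projecting it onto $V'$ raises the form by $O(c^2\tau^2\|y\|^2)$.

We obtain a linear map $y\mapsto y'\in\hat V$ with $y'^*Xy'<0$ for all nonzero $y\in U$. Hence $\theta_i(p)<\lambda_i(p)+\tau$. □

### A.3 Regular points

**Lemma A.1.** *The points $x\in\Delta$ where the upper bound in (8) fails have measure $O(\eta)$. The image under $\nabla F$ of the points where the lower bound fails has measure $O(\eta)$.*

**Proof:** Let $g$ be convex and $O(1)$-Lipschitz on $\mathbb R^D$. On each coordinate line, $g''$ is a measure of bounded mass. Apply the one-dimensional Hardy–Littlewood inequality and Fubini's theorem. For all $x$ in a fixed ball, outside a set of measure $O(\eta)$,

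$$g(x+u)+g(x-u)-2g(x)\le\|u\|^2/(4D\eta)$$

for every $u$ parallel to a coordinate axis. A general $u$ is the average of the vectors $Du_ie_i$. Convexity therefore gives the bound $\|u\|^2/(4\eta)$ for all $u$. In particular, $g(x+u)$ exceeds any supporting affine function at $x$ by at most this amount.

Taking $g=F$ proves the first claim. For the second, take $g(y)=\max_{\mu\in\Delta}\{\langle y,\mu\rangle-F(\mu)\}$, which has subgradient $x$ at $y=\nabla F(x)$. If this $y$ is outside the exceptional set, then for $\mu\in\Delta$ and every $u$,

$$F(\mu)\ge\langle y+u,\mu\rangle-g(y+u)\ge T_x(\mu)+\langle u,\mu-x\rangle-\|u\|^2/(4\eta).$$

Choose $u=2\eta(\mu-x)$. □

## B Known Results

**Lemma B.1.** *Let $G$ be Hermitian with $\|G\|=O(1)$, and let $0<\tau\le1$ and $0<\zeta<1/2$.*

*(i) (Chebyshev iteration.) If $G\succeq\tau I$, then $G^{-1}r$ is within $\zeta\|r\|$ of the Krylov space of $G$ and $r$ of length $O(\tau^{-1/2}\log(1/(\tau\zeta)))$.*

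*(ii) ([16].) With $O(\tau^{-1/2}\log(n/\zeta))$ products, the randomized Lanczos method finds a unit vector $u$ with $u^*Gu\le\lambda_{\min}(G)+\tau$, with probability at least $1-\zeta$.*

For complex $G$, apply (ii) to its real representation.

**Lemma B.2 ([9, 18]).** *Let $\Psi$ be the logarithmic Laplace transform of a compactly supported log-concave density. Then $|\Psi'''[u,u,u]|\le C\,\Psi''[u,u]^{3/2}$ for an absolute constant $C$. Consequently, for an absolute constant $c>0$, the Hessians at $\mu$ and $\mu'$ agree within a factor 2 whenever $\Psi''(\mu)[\mu'-\mu,\mu'-\mu]\le c^2$.*

**Lemma B.3 (Gordon's inequality [13, 20]).** *Let the matrix $X$ and the vectors $g,h$ have independent standard Gaussian entries, with $g$ indexed by the rows of $X$ and $h$ by its columns. For a compact set $\mathcal T$ and $s\in\mathbb R$,*

$$\Pr\Big(\min_{x\in\mathcal T}\|Xx\|<s\Big)\le2\Pr\Big(\min_{x\in\mathcal T}\{\|g\|\|x\|+h^Tx\}\le s\Big).$$

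**Lemma B.4 (Adaptive Bartlett decomposition; cf. [8]).** *Let $X$ be a standard Gaussian $\nu\times n$ matrix. Let $v_1,\dots,v_T$, with $T<\nu\le n$, be adaptively chosen orthonormal queries to $X^TX$. Orthonormalize the vectors $Xv_t$ to obtain $u_t$, and put $r_t=X^Tu_t$. Then:*

*(i) The vectors $r_1,\dots,r_t$ determine the first $t$ answers.*

*(ii) Given $r_1,\dots,r_{t-1}$, we have $r_t=\chi_tv_t+g_t$. Here $\chi_t\ge0$, its square is chi-squared with $\nu-t+1$ degrees of freedom, and $g_t$ is an independent standard Gaussian vector in $\{v_1,\dots,v_t\}^\perp$.*

*(iii) Given all the $r_t$, the matrix $X^TX-\sum_tr_tr_t^T$ is standard Wishart on $\{v_1,\dots,v_T\}^\perp$, with $\nu-T$ degrees of freedom.*
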